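\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\lb}{\overline{\ell}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vf}{V^{\mathrm{full}}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nonstochastic Combinatorial Semi-Bandits with Arbitrary Delays:\\ Optimal Regret up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze Follow The Regularized Leader (FTRL) with delayed semi-bandit feedback without requiring the iterates to stay close in a local norm. For $K$ coordinates, actions of size at most $B$, horizon $T$ and total delay $D$, we obtain regret $O(\sqrt{BKT}+B\sqrt{D\ln(eK/B)})$. This removes the dependence on the maximum delay from the bound of van der Hoeven et al.\ (2023), which they left as an open problem, as well as the logarithm in its first term. The rate is minimax optimal up to a universal constant. It is attained without knowing $T$ or the delays, and it allows rounds with long delays to be skipped. Our bounds also adapt to the action set. For every matroid, matching or ranking problem and every sequence of delays, we show that the minimax regret is, up to constants, the sum of the semi-bandit regret without delay and the full-information regret with the same delays.
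\end{abstract}

\section{Introduction}

A system that displays a slate of ads, or routes traffic through a network, usually makes its next decision before it learns the outcome of the last one. It also learns only about the components it selected. Ideally the system would pay for each of these two handicaps once, and would not suffer much from a few very late observations.

For multi-armed bandits this ideal was reached by \citet{zs20}, whose $O(\sqrt{KT}+\sqrt{D\ln K})$ bound matches the lower bound of \citet{cgm19}. For combinatorial action sets, \citet{hoeven23} proved a bound of order
\begin{equation}\label{eq:old}
\sqrt{B(KT+BD)\ln(eK/B)}+BK\dmax^2\ln T ,
\end{equation}
where $\dmax$ is the largest delay. The last term pays for a log barrier that keeps the iterates in a small Dikin ellipsoid for $\dmax$ rounds. Because of this term, a single delay of $\sqrt T$ makes \eqref{eq:old} vacuous. The authors observed that the term also obstructs the skipping technique of \citet{thune19}, and asked whether it can be reduced or removed. In the journal version \citep{zierahn25}, which to our knowledge has the best published bound for this problem, an additive term growing with $\dmax$ remains, and optimality still holds only up to logarithms. In this work we remove both defects.

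The setting is as follows. The learner is given a set $\A\subseteq\{0,1\}^K$ of at least two actions, with $\|a\|_1\le B\le K$ for all $a\in\A$. An oblivious adversary fixes losses $\ell_t\in[-1,1]^K$ and integer delays $d_t\ge0$. In round $t\in[T]$ the learner plays $a_t\in\A$ and incurs $a_t^\top\ell_t$. It then receives $(\tau,a_\tau\odot\ell_\tau)$ for every $\tau$ with $\tau+d_\tau=t$, where $\odot$ is the coordinatewise product. The regret is
\[
\Reg_T=\max_{u\in\A}\E\Big[\sum_{t=1}^T(a_t-u)^\top\ell_t\Big].
\]

\subsection{Contributions}

\paragraph{New analysis.}
Lemma~\ref{lem:main} bounds the regret of delayed FTRL using the expected stability of a \emph{single} update and the curvature of the regularizer in a \emph{fixed} norm. The main step is to use an old iterate as the comparator. This gives a self-bounding inequality for the distance that FTRL travels while an observation is pending, valid for delays of any length.

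\paragraph{Combinatorial semi-bandits with delayed feedback.}
Theorem~\ref{th:main} gives
\[
\Reg_T\le149\sqrt{BKT}+121B\sqrt{D\ln(eK/B)}
\]
for every action set and all delays, together with a sharper bound that depends on $\A$. Theorem~\ref{th:skip} dispenses with prior knowledge and replaces the delay term by a constant times
\[
B\min_{Z\subseteq[T]}\Big\{|Z|+\sqrt{\textstyle\ln(eK/B)\sum_{t\notin Z}d_t}\Big\}.
\]
This answers the question of \citet{hoeven23} for semi-bandits.

\paragraph{The cost of delay on a given action set.}
Theorem~\ref{th:sep} shows that, for every action set and every known delay sequence, the delay term can be replaced by $14$ times the minimax regret of the corresponding full-information game. We complement the upper bounds with lower bounds for all matroids, matchings and rankings. On each such set the costs of delay and of semi-bandit feedback add, up to constants, for every delay sequence. Moreover, our algorithm is optimal on each of them for every horizon and every constant delay (Corollary~\ref{cor:opt}).

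\paragraph{Adversarial Markov decision processes.}
With known transitions, the same algorithm has regret $O(H\sqrt{SAT}+H\sqrt{D\ln(eSA)})$, again with no additive term.

\subsection{Additional related work}

\paragraph{Delayed feedback.}
Processing observations in order of arrival, and charging the delay to the movement of the iterates, is due to \citet{joulani16}. \citet{rar26} develop this view further and apply it to bandit convex optimization. Our estimator is a shifted version of the delay-adapted estimator of \citet{jin22}, whose analysis gave a delay term polynomial in the dimension. Separately scaled regularizers for bandit feedback and for delay come from \citet{zs20}. For MDPs with unknown transitions, which we do not treat, see \citet{zierahn25} and \citet{kulkarni26}.

\paragraph{Combinatorial semi-bandits without delay.}
\citet{abl14} obtained the worst-case rate $\sqrt{BKT}$ with a square-root regularizer, and \citet{kwk10} obtained the full-information rate. \citet{zlw19} bound the regret by a maximum over $\mathrm{Conv}(\A)$ similar to ours, and show that it is tight for $B$-sets and the hypercube. We borrow their shift of the estimator. Our second regularizer is a truncated, symmetrized relative of the root-logarithmic regularizers of \citet{negrea21}.

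\paragraph{Minimax duality.}
The proof of Theorem~\ref{th:sep} bounds adversarial regret through the Bayesian regret of Thompson sampling, following \citet{rvr16}, \citet{bdkp15} and \citet{ls19}.

\section{Preliminaries}\label{sec:prelim}

Let $\W=\mathrm{Conv}(\A)$. At the start of round $t$ the observed rounds are $o_t=\{\tau:\tau+d_\tau<t\}$ and the missing ones are $m_t=[t-1]\setminus o_t$. The total delay is $D=\sum_t|m_t|\le\sum_td_t$, and we write $Q=T+D$.

List the rounds as $t_1,\dots,t_T$ in increasing order of $t+d_t$, breaking ties by $t$. Every $o_t$ is an initial segment of this list and does not contain $t$. Hence $k_s=|o_{t_s}|+1$ satisfies $k_s\le s$, and
\begin{equation}\label{eq:lags}
\sum_{s=1}^T(s-k_s)=\sum_{t=1}^T(t-1-|o_t|)=D .
\end{equation}
We make one FTRL update per observation. For a continuous, strictly convex $R$ on $\W$, let
\begin{equation}\label{eq:ftrl}
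x_s=\argmin_{x\in\W}F_s(x),\qquad F_s(x)=R(x)+\sum_{r<s}x^\top\lh_r ,
\end{equation}
where $\lh_r$ is an estimate of $\ell_{t_r}$. In round $t$ the learner uses its latest iterate $w_t=x_{|o_t|+1}$, so $w_{t_s}=x_{k_s}$. Observations that arrive after round $T$ are processed only in the analysis.

The action $a_t$ has mean $w_t$ and is a function of $w_t$ and an independent seed $U_t$. The estimate $\lh_s$ is an integrable function of $x_s$, $w_{t_s}$, $a_{t_s}$ and the feedback of round $t_s$. Let $\G_s=\sigma(U_{t_1},\dots,U_{t_{s-1}})$. The order $t_1,\dots,t_T$ is deterministic, so by induction $x_1,\dots,x_s$ are $\G_s$-measurable and $\E[a_{t_s}\mid\G_s]=w_{t_s}$. We write $\lb_s=\E[\lh_s\mid\G_s]$.

\paragraph{Additional notations.}
The $\ell_1$ diameter of $\W$ is $\Delta\le2B$, and $z_+=\max\{z,0\}$. We measure curvature by the midpoint gap
\[
J_R(x,y)=R(x)+R(y)-2R\Big(\frac{x+y}{2}\Big),
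\]
which is nonnegative for convex $R$, is additive in $R$, and vanishes for linear $R$.

\section{Analysis}\label{sec:analysis}

An unbiased estimate built for $w_{t_s}$ can have a huge variance in the local norm at $x_s$. This is why \citet{hoeven23} need the two points to be multiplicatively close. We allow a bias instead, provided that it costs no more than the distance between the points. The regret then decomposes as
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\E\big[(w_t-u)^\top\ell_t\big]\le
\underbrace{\sum_{s=1}^T\E\big[(x_s-u)^\top\lb_s\big]}_{\text{undelayed regret}}
+\underbrace{\sum_{s=1}^T\E\|x_{k_s}-x_s\|}_{\text{movement}} .
\end{equation}
Bounding the movement one update at a time would multiply the bandit variance by the delay. The next lemma avoids this. Its proof is in Appendix~\ref{app:analysis}.

\begin{lemma}\label{lem:main}
Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $\alpha_1,\alpha_2,\beta\ge0$. Suppose that for all $s\in[T]$, all $u,x,y\in\W$ and all $z>0$:
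\begin{enumerate}
\item[(i)] $\|\lb_s\|_*\le1$ and $(w_{t_s}-u)^\top\ell_{t_s}\le(x_s-u)^\top\lb_s+\|w_{t_s}-x_s\|$;
\item[(ii)] $\E\big[(x_s-x_{s+1})^\top\lh_s-J_R(x_s,x_{s+1})\big]\le\beta$;
\item[(iii)] $z\|x-y\|\le J_R(x,y)+\alpha_1z+\alpha_2z^2$.
\end{enumerate}
Then for all $u\in\W$,
\[
\E\Big[\sum_{t=1}^T(w_t-u)^\top\ell_t\Big]\le R(u)-R(x_1)+2(\beta+\alpha_1)T+4\alpha_2D .
\]
\end{lemma}

To see why $\beta$ does not multiply $D$, consider $n$ updates starting from $x_k$, and let $M$ be the largest expected distance from $x_k$ during them. Each update raises the expected suboptimality of $x_k$ in the FTRL objective by at most $M+\beta$. Condition (iii) with $z=2n$ turns suboptimality back into distance:
\[
2nM\le n(M+\beta)+2n\alpha_1+4n^2\alpha_2 .
\]
So $M\le\beta+2\alpha_1+4\alpha_2n$, and the variance is paid once however large $n$ is.

\section{Combinatorial Bandits}\label{sec:comb}

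For $x\in[0,1]$ let $\lambda(x)=x\sqrt{\ln(e/x)}$, with $\lambda(0)=0$, and
\[
f(x)=\min\{Tx,\sqrt{Tx}\},\qquad
\varphi(x)=\min\{Tx,\sqrt Q\,\lambda(x)\},\qquad
\psi(x)=\varphi(\min\{x,1-x\}).
\]
Our bounds use one quantity for semi-bandit feedback and one for delay:
\[
\Gamma=\max_{w\in\W}\sum_{i=1}^K(1-w(i))f(w(i)),\qquad
\Lambda=\max_{w\in\W}\sum_{i=1}^K\psi(w(i)).
\]
The regularizer is $R=R_1+R_2$, where
\begin{equation}\label{eq:reg}
R_1(w)=-\sum_{i=1}^K\chi(w(i)),\qquad R_2(w)=-\sum_{i=1}^K\psi(w(i)),
\end{equation}
and $\chi(x)=4\big(\sqrt{1+Tx}-1-x(\sqrt{1+T}-1)\big)$. It is separable and bounded, and its scaling does not depend on $\A$. If $a$ was drawn with mean $w$, and its feedback is processed when the iterate is $x$, we estimate the loss by
\begin{equation}\label{eq:est}
\lh(i)=\frac{a(i)(1+\ell(i))}{\max\{w(i),x(i)\}}-1,\qquad\text{with }0/0=0 .
\end{equation}

\begin{algorithm}[t]
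\caption{Arrival-order FTRL for combinatorial semi-bandits}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $D$. Define $R$ by \eqref{eq:reg}, and set $L=\zero$ and $x=\argmin_{y\in\W}R(y)$.
\FOR{$t=1,2,\dots$}
\STATE Set $w_t=x$ and play a random $a_t\in\A$ with mean $w_t$.
\FOR{each $\tau$ with $\tau+d_\tau=t$, in increasing order}
\STATE Compute $\lh$ by \eqref{eq:est} from $a_\tau$, $a_\tau\odot\ell_\tau$, $w_\tau$ and the current $x$.
\STATE Set $L\leftarrow L+\lh$ and $x\leftarrow\argmin_{y\in\W}\{y^\top L+R(y)\}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
In any game with at most $T$ rounds and total delay at most $D$, the regret of Algorithm~\ref{alg} is at most
\[
28\,\Gamma+121\,\Lambda\;\le\;149\sqrt{BKT}+121B\sqrt{D\ln(eK/B)} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:comb}, checks the conditions of Lemma~\ref{lem:main} for the $\ell_1$ norm. The denominator of \eqref{eq:est} gives (i). It also controls the variance at the current iterate, so that (ii) holds with $\beta=O((\Gamma+\Lambda)/T)$. Finally, $-\psi''\ge Q/(2\psi)$ on the smooth nonlinear pieces of $\psi$, which leads to (iii) with $\alpha_1=4\Lambda/T$ and $\alpha_2=4\Lambda/Q$.

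The first bound can be polynomially smaller than the second. Consider the spanning trees of a connected $n$-vertex graph made of a clique on $n^{2/3}$ vertices and $O(n)$ further edges. A tree uses fewer than $n^{2/3}$ clique edges, so Jensen's inequality gives $\Gamma+\Lambda=O(n\sqrt{T+D})$. By contrast, $\sqrt{BKT}$ is of order $n^{7/6}\sqrt T$.

Since Theorem~\ref{th:main} does not restrict individual delays, it combines with doubling and skipping. Let
\begin{align*}
g&=\max_{w\in\W}\sum_i(1-w(i))\sqrt{w(i)}\le\sqrt{BK},\\
h&=\max_{w\in\W}\sum_i\lambda\big(\min\{w(i),1-w(i)\}\big)\le B\sqrt{\ln(eK/B)}.
\end{align*}

\begin{theorem}\label{th:skip}
The algorithm of Appendix~\ref{app:doubling}, which knows neither $T$ nor anything about the delays, guarantees for all $T$
\[
\Reg_T\le804\min_{Z\subseteq[T]}\Big\{g\sqrt T+\Delta|Z|+h\sqrt{\textstyle T+\sum_{t\notin Z}d_t}\Big\}.
\]
\end{theorem}

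We next compare with full information directly. Fix $\A$ and $\dd=(d_1,\dots,d_T)$. Let $V(\dd)$ be the minimax regret when $\dd$ is known to the learner. Let $\Vf(\dd)$ be the minimax regret when, in addition, all of $\ell_t$ is revealed at the end of round $t+d_t$. Clearly $V(\dd)\ge\max\{V(\zero),\Vf(\dd)\}$.

\begin{theorem}\label{th:sep}
For every action set and every delay sequence,
\[
\Vf(\dd)\le V(\dd)\le16\,\Gamma+14\,\Vf(\dd).
\]
\end{theorem}

The proof uses the decomposition \eqref{eq:decomp} with posterior means in place of the FTRL iterates. These form a martingale, and the movement of a martingale can be converted into a strategy for the full-information adversary. Unlike the previous two theorems, this one is not constructive.

We close the section with lower bounds. Call $\A$ \emph{$\gamma$-balanced}, for $\gamma\in(0,1]$, if both $\mathcal B=\A$ and $\mathcal B=\one-\A$ satisfy
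\begin{equation}\label{eq:bal}
\E\Big[\max_{a\in\mathcal B}\sum_ic_i\sigma_ia(i)\Big]\ge\gamma\sum_ic_iq(i)
\qquad\text{for all }q\in\mathrm{Conv}(\mathcal B),\ c\in\mathbb R_+^K ,
\end{equation}
where the $\sigma_i\sim\mathrm{Bernoulli}(q(i))$ are independent. This is a bound on the correlation gap of \citet{adsy12}. The bases of any matroid, and its independent sets, are $(1-1/e)$-balanced. The matchings of any graph, and the rankings of $k$ out of $n$ items, are $1/8$-balanced (Appendix~\ref{app:aux}).

\begin{theorem}\label{th:lower}
Let $\A$ be $\gamma$-balanced. Then $V(\zero)\ge\gamma^2\Gamma/31$. If $d_t=d$ for all $t$, then also $\Vf(\dd)\ge\gamma\Lambda/64$.
\end{theorem}

Theorems~\ref{th:main}, \ref{th:sep} and~\ref{th:lower} together give the following.

\begin{corollary}\label{cor:opt}
For every matroid, matching or ranking problem, every $T$ and every $\dd$,
\[
V(\dd)=\Theta\big(V(\zero)+\Vf(\dd)\big)
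\]
with universal constants. For constant delays this value is $\Theta(\Gamma+\Lambda)$, and Algorithm~\ref{alg} attains it.
\end{corollary}

For example, take all sets of size $B\le K/2$ and a constant delay $d$. Then $Q\ge T\min\{d+1,T\}/2$. Evaluating the sums that define $\Gamma$ and $\Lambda$ at $w=(B/K)\one$ gives
\[
V(\dd)=\Theta\Big(\min\Big\{BT,\ \sqrt{BKT}+B\sqrt{dT\ln(eK/B)}\Big\}\Big).
\]
In particular, the remaining logarithm in Theorem~\ref{th:main} is necessary.

\section{Adversarial Markov Decision Processes}

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, known transitions and adversarial costs in $[0,1]$. The costs along the trajectory of episode $t$ are revealed after episode $t+d_t$. Let $\W\subseteq[0,1]^{HSA}$ be the polytope of occupancy measures. Each $w\in\W$ induces a policy whose trajectory has an indicator vector $a\in\{0,1\}^{HSA}$ with mean $w$ \citep{zn13}, and the feedback is $a\odot\ell$.

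The proofs of Theorems~\ref{th:main} and~\ref{th:skip} use only two properties of the action set: $\W\subseteq[0,1]^K$ is compact and convex, and a binary vector with any prescribed mean in $\W$ can be sampled. They therefore apply with $B=H$ and $K=HSA$.

\begin{corollary}
For adversarial MDPs with known transitions, the expected regret of Algorithm~\ref{alg} is at most $149H\sqrt{SAT}+121H\sqrt{D\ln(eSA)}$. Theorem~\ref{th:skip} holds with $g\le H\sqrt{SA}$, $h\le H\sqrt{\ln(eSA)}$ and $\Delta\le2H$.
\end{corollary}

The corresponding bound of \citet{hoeven23} has a factor $\sqrt{\ln(HSAT)}$ in both terms and an additive term of order $H^2S^2A\dmax^2$.

\section{Future Work and Discussion}

The maximum delay plays no role in the optimal regret of combinatorial semi-bandits. Our guarantees are in expectation against an oblivious adversary, and their numerical constants, which we did not optimize, exceed the leading constant of \citet{hoeven23}. We do not improve their result for linear bandits, where we know of no suitable estimator satisfying condition (i). It would be useful to have an efficient algorithm for Theorem~\ref{th:sep} that does not know the delays. Finally, $\Gamma$ can overestimate $V(\zero)$ polynomially on action sets that are far from balanced (Appendix~\ref{app:aux}), so extending Corollary~\ref{cor:opt} to all action sets requires a different argument.

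\appendix

\section{Deferred Proofs of Analysis (Section~\ref{sec:analysis})}\label{app:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $G_s(y)=F_s(y)-F_s(x_s)$. Since $F_s((x_s+y)/2)\ge F_s(x_s)$,
\begin{equation}\label{eq:gap}
G_s(y)\ge J_{F_s}(x_s,y)=J_R(x_s,y)\ge0\qquad\text{for all }y\in\W .
\end{equation}
By the definition of $F_{s+1}$ and by \eqref{eq:gap},
\begin{align*}
G_{s+1}(y)-G_s(y)&=(y-x_{s+1})^\top\lh_s-G_s(x_{s+1})\\
&\le(y-x_s)^\top\lh_s+\Big((x_s-x_{s+1})^\top\lh_s-J_R(x_s,x_{s+1})\Big).
\end{align*}
Thus (ii) gives, for every $\G_s$-measurable $y\in\W$,
\begin{equation}\label{eq:step}
\E[G_{s+1}(y)]-\E[G_s(y)]\le\E\big[(y-x_s)^\top\lb_s\big]+\beta .
\end{equation}

\emph{Undelayed regret.} Sum \eqref{eq:step} over $s\in[T]$ with $y=u$, and use $G_{T+1}\ge0$:
\begin{equation}\label{eq:undelayed}
\sum_{s=1}^T\E\big[(x_s-u)^\top\lb_s\big]\le R(u)-R(x_1)+\beta T .
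\end{equation}

\emph{Movement.} Fix $s$ with $n=s-k_s\ge1$ and write $k=k_s$. Let $M=\max_{k\le r\le s}\E\|x_k-x_r\|$, attained at $r=j$. The point $x_k$ is $\G_r$-measurable for every $r\ge k$, and $G_k(x_k)=0$. Summing \eqref{eq:step} over the updates $k,\dots,j-1$ with $y=x_k$, and using $\|\lb_r\|_*\le1$, gives $\E[G_j(x_k)]\le n(M+\beta)$. By (iii) with $z=2n$ and by \eqref{eq:gap},
\[
2nM\le\E[G_j(x_k)]+2n\alpha_1+4n^2\alpha_2\le n(M+\beta)+2n\alpha_1+4n^2\alpha_2 .
\]
Hence $\E\|x_{k_s}-x_s\|\le\beta+2\alpha_1+4\alpha_2(s-k_s)$, which also holds when $k_s=s$. By \eqref{eq:lags}, the movement is at most $(\beta+2\alpha_1)T+4\alpha_2D$.

Condition (i) implies \eqref{eq:decomp}, and substituting the two bounds proves the lemma.
\end{proof}

\section{Deferred Proofs for Combinatorial Semi-Bandits (Section~\ref{sec:comb})}\label{app:comb}

We use one elementary fact twice. If $\zeta$ is concave and Lipschitz on $[x,y]$, and $\nu$ is the nonnegative measure $-\zeta''$, then
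\[
J_{-\zeta}(x,y)=\int_{(x,y)}\min\{\xi-x,y-\xi\}\,\nu(d\xi).
\]
Among sets of a given length, the Lebesgue integral of this weight is smallest on two equal intervals at the endpoints. Therefore
\begin{equation}\label{eq:tent}
-\zeta''\ge c\text{ on an open set }E\subseteq(x,y)\quad\Longrightarrow\quad J_{-\zeta}(x,y)\ge c|E|^2/4 ,
\end{equation}
where $c\ge0$ and $|E|$ is the length of $E$.

\begin{lemma}\label{lem:est}
Fix $w,x\in\W$ and $\ell\in[-1,1]^K$. Let $a\in\{0,1\}^K$ be random with mean $w$, define $\lh$ by \eqref{eq:est}, and let $\lb=\E[\lh]$. Then:
\begin{enumerate}
\item[(a)] $\|\lb\|_\infty\le1$, and $(w-u)^\top\ell\le(x-u)^\top\lb+\|w-x\|_1$ for all $u\in\W$;
\item[(b)] $R_1$ is strictly convex, and $-4\Gamma\le R_1\le0$ on $\W$;
\item[(c)] $\E\sup_{y\in\W}\big\{(x-y)^\top\lh-J_{R_1}(x,y)-3\|x-y\|_1\big\}\le12\Gamma/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with one coordinate at a time, omit its index, and write $p=\max\{w,x\}$.

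(a) We have $\lb=(w/p)(1+\ell)-1\in[-1,\ell]$. This gives the first claim, and also $-u\ell\le-u\lb$ because $u\ge0$. Since $xw/p=\min\{w,x\}$, the difference $w\ell-x\lb$ equals $x-w$ if $x\ge w$, and $(w-x)\ell$ otherwise. In both cases it is at most $|w-x|$.

(b) We have $-\chi''(x)=c(x):=T^2(1+Tx)^{-3/2}>0$ and $\chi(0)=\chi(1)=0$. So $\chi$ is strictly concave and nonnegative. Moreover,
\[
\chi(x)\le4(1-x)\big(\sqrt{1+Tx}-1\big)\le4(1-x)f(x).
\]

(c) We may let $y$ range over $[0,1]^K$. If $x\ge1/2$, then $|\lh|\le3$ and the coordinate contributes at most $0$. If $x=0$, then $(x-y)\lh\le y$ and the same holds. Let $0<x<1/2$. Then
\[
(x-y)\lh\le|x-y|+\frac{2a}{p}(x-y)_+ .
\]
Since $c$ is decreasing, \eqref{eq:tent} gives $J_{-\chi}(x,y)\ge c(x)(x-y)_+^2/4$. The coordinate therefore contributes at most
\[
a\max_{0\le z\le x}\Big\{\frac{2z}{p}-\frac{c(x)z^2}{4}\Big\}\le a\min\Big\{\frac{2x}{p},\frac{4}{p^2c(x)}\Big\}.
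\]
Take expectations, use $w\le p$ and $x\le p$, and put $v=Tx$. The result is at most
\[
\min\Big\{2x,\frac{4}{xc(x)}\Big\}=\frac1T\min\Big\{2v,\frac{4(1+v)^{3/2}}{v}\Big\}\le\frac{6f(x)}{T}\le\frac{12(1-x)f(x)}{T},
\]
where we used the first term of the minimum for $v\le9$ and the second for $v>9$. Summing over the coordinates proves (c).
\end{proof}

\begin{lemma}\label{lem:curv}
The function $R_2$ is convex, and $-\Lambda\le R_2\le0$ on $\W$. For all $x,y\in\W$ and $z>0$,
\[
z\|x-y\|_1\le J_{R_2}(x,y)+4\Lambda\Big(\frac zT+\frac{z^2}{Q}\Big).
\]
\end{lemma}

\begin{proof}
With $L=\ln(e/\xi)\ge1$,
\[
\lambda'(\xi)=\sqrt L-\frac1{2\sqrt L}>0,\qquad
-\lambda''(\xi)=\frac1{2\xi\sqrt L}+\frac1{4\xi L^{3/2}}\ge\frac1{2\lambda(\xi)} .
\]
So $\lambda$ and $\varphi$ are concave and increasing, and $\psi$ is concave, nonnegative and $T$-Lipschitz. This proves the first two claims.

Now fix scalars $0\le x<y\le1$ and let $\mu=2\psi((x+y)/2)>0$. For $\xi\in[x,y]$, nonnegativity and concavity give $\psi(\xi)\le\psi(\xi)+\psi(x+y-\xi)\le\mu$. Let
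\[
E=\big\{\xi\in(x,y)\setminus\{1/2\}:\ \psi(\xi)<T\min\{\xi,1-\xi\}\big\}.
\]
On $E$ we have $-\psi''\ge Q/(2\psi)\ge Q/(2\mu)$, so $J_{-\psi}(x,y)\ge Q|E|^2/(8\mu)$ by \eqref{eq:tent}. Every other $\xi\in(x,y)\setminus\{1/2\}$ has $\min\{\xi,1-\xi\}=\psi(\xi)/T\le\mu/T$. Hence $y-x\le|E|+2\mu/T$, and the AM--GM inequality yields
\[
z(y-x)\le\frac{Q|E|^2}{8\mu}+\frac{2\mu z^2}{Q}+\frac{2\mu z}{T}
\le J_{-\psi}(x,y)+4\psi\Big(\frac{x+y}2\Big)\Big(\frac zT+\frac{z^2}Q\Big).
\]
Sum over the coordinates, and use that the midpoint of two points of $\W$ lies in $\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We apply Lemma~\ref{lem:main} with the $\ell_1$ norm. Lemma~\ref{lem:est}(a), used conditionally on $\G_s$, gives (i). Lemma~\ref{lem:curv} gives (iii) with $\alpha_1=4\Lambda/T$ and $\alpha_2=4\Lambda/Q$. Taking $z=3$ in that lemma and using $Q\ge T$,
\[
3\|x-y\|_1\le J_{R_2}(x,y)+48\Lambda/T .
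\]
With Lemma~\ref{lem:est}(c), this gives (ii) for $\beta=(12\Gamma+48\Lambda)/T$. We have $\E[a_t]=\E[w_t]$, there are at most $T$ rounds, and the total delay is at most $Q$. So the regret is at most
\[
(4\Gamma+\Lambda)+2(12\Gamma+48\Lambda+4\Lambda)+16\Lambda=28\Gamma+121\Lambda .
\]
Clearly $\Gamma\le g\sqrt T$ and $\Lambda\le h\sqrt Q$. The Cauchy--Schwarz inequality gives $g\le\sqrt{BK}$. As $\lambda$ is increasing and concave,
\[
h\le K\lambda(B/K)=B\sqrt{\ln(eK/B)}\le\sqrt{BK}.
\]
The second bound now follows from $\sqrt Q\le\sqrt T+\sqrt D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Only the upper bound needs proof. The learner can replace each observed loss coordinate by an independent sign with the same mean. This preserves its own expected loss and that of every fixed action, so we may assume $\ell_t\in\{-1,1\}^K$. The game in which the adversary picks the losses and a comparator $u\in\A$ is then finite. By the minimax theorem, it suffices to bound $\E\sum_t(a_t-u)^\top\ell_t$ for an arbitrary known prior on $(u,\ell_1,\dots,\ell_T)$.

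\emph{The strategy.} In this proof, redefine
\[
\G_s=\sigma\big((a_{t_r},a_{t_r}\odot\ell_{t_r}):r<s\big),\qquad x_s=\E[u\mid\G_s]\in\W .
\]
In round $t_s$ the learner knows $\G_{k_s}$. It plays an action with mean $w_{t_s}=x_{k_s}$, using a fresh seed. This seed is independent of $u$, the losses and $\G_s$ jointly, so $a_{t_s}$ still has mean $x_{k_s}$ given all of these. Define $\lh_s$ by \eqref{eq:est} with $w=x_{k_s}$ and $x=x_s$, and apply Lemma~\ref{lem:est} under this conditioning. Since $\lh_s$ is $\G_{s+1}$-measurable,
\begin{align*}
\E[(a_{t_s}-u)^\top\ell_{t_s}]
&\le\E[(x_s-u)^\top\lh_s]+\E\|x_s-x_{k_s}\|_1\\
&=\E[(x_s-x_{s+1})^\top\lh_s]+\E\|x_s-x_{k_s}\|_1\\
&\le\frac{12\Gamma}{T}+\E[J_{R_1}(x_s,x_{s+1})]+3\E\|x_{s+1}-x_s\|_1+\E\|x_s-x_{k_s}\|_1 .
\end{align*}
The sequence $(x_s)$ is a martingale. By Jensen's inequality, $\E[R_1((x_s+x_{s+1})/2)]\ge\E[R_1(x_s)]$, so
\[
\E[J_{R_1}(x_s,x_{s+1})]\le\E[R_1(x_{s+1})-R_1(x_s)].
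\]
These terms sum to at most $4\Gamma$. Let $M_s=\E\|x_{s+1}-x_{k_s}\|_1$. Jensen's inequality also gives $\E\|x_s-x_{k_s}\|_1\le M_s$, and then $\E\|x_{s+1}-x_s\|_1\le2M_s$. The Bayesian regret is thus at most $16\Gamma+7\sum_sM_s$.

\emph{The full-information adversary.} It remains to show $\sum_sM_s\le2\Vf(\dd)$. Before the game, the adversary privately simulates the process above and sets
\[
\xi_s=\operatorname{sign}(x_{s+1}-x_{k_s}),\qquad
\ell'_{t_s}=-\tfrac12\big(\xi_s-\E[\xi_s\mid\G_{k_s}]\big)\in[-1,1]^K .
\]
The vector $\ell'_{t_s}$ is $\G_{s+1}$-measurable and has mean zero given $\G_{k_s}$. In round $t_s$ a full-information learner has seen only the $\ell'_{t_r}$ with $r<k_s$, and these are $\G_{k_s}$-measurable. Its expected loss is therefore zero. On the other hand,
\[
\E[u^\top\ell'_{t_s}]=\E[(x_{s+1}-x_{k_s})^\top\ell'_{t_s}]=-M_s/2 .
\]
Hence $\Vf(\dd)\ge\frac12\sum_sM_s$.
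\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $a^0\in\A$ and let $I=\{i:a^0(i)=0\}$. For all $v\in\W$,
\begin{equation}\label{eq:ref}
\sum_{i\in I}v(i)+\sum_{i\notin I}(1-v(i))=\|v-a^0\|_1\le\Delta .
\end{equation}
We use that a sum $S_n$ of $n$ independent uniform signs satisfies $\sqrt{n/2}\le\E|S_n|\le\sqrt n$ \citep{szarek76}.

\emph{Step 1: two actions.} Let $d_t=d$ for all $t$, $b=\min\{d+1,T\}$ and $n=\lfloor T/b\rfloor$. Then $bn\ge T/2$, and $b^2n\ge Q/2$ because $Q\le bT$. As in \citet{wo02}, form $n$ blocks of $b$ rounds, repeat one loss vector throughout each block, and use zero losses afterwards. No feedback from a block is available within that block. So if the $n$ vectors are independent and centered, every learner has expected loss zero.

Take $a,a'\in\A$ with $\|a-a'\|_1=\Delta$, and use the vectors $\pm(a-a')$ with uniform signs. The better of $a$ and $a'$ has expected loss $-b\Delta\E|S_n|/2$. Hence
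\begin{equation}\label{eq:two}
b\Delta\sqrt n\le3\Vf(\dd),\qquad\text{and, taking }d=0,\qquad\Delta\sqrt T\le3V(\zero).
\end{equation}

\emph{Step 2: the delay term.} Let $w$ attain $\Lambda$, and let $q=(w+a^0)/2\in\W$, so that $q(i)=w(i)/2$ on $I$. Give each $i\in I$ with $w(i)>0$ an independent uniform sign as its loss in each block. Let $X_i$ be minus the sum of these $n$ signs. All other coordinates have zero loss and are omitted from the sums below. Put
\[
r_i=\min\big\{n,\lfloor\log_2(2/w(i))\rfloor\big\}\ge\min\big\{n,\tfrac12\ln(e/w(i))\big\}.
\]
Among the summands of $X_i$, choose $r_i$ disjoint groups of size $\lfloor n/r_i\rfloor\ge n/(2r_i)$. The event that all group sums are positive, with ties settled by fair coins, has probability $2^{-r_i}\ge q(i)$. Thin it independently to an event of probability $q(i)$, and let $\sigma_i$ be the indicator of the latter. The pairs $(X_i,\sigma_i)$ are independent across $i$, and
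\[
c_i:=\E[X_i\mid\sigma_i=1]\ge\tfrac12\sqrt{nr_i},\qquad
\E[X_i\mid\sigma_i=0]=-\frac{\E[X_i\sigma_i]}{1-q(i)}\ge-2\E[(X_i)_+]\ge-\sqrt n .
\]
The bounds on $bn$ and $b^2n$ give $bc_iq(i)\ge\varphi(w(i))/8$. Take as comparator an action maximizing $\sum_ic_i\sigma_ia(i)$, and condition on $\sigma$. By \eqref{eq:bal} and \eqref{eq:ref},
\[
\Vf(\dd)\ge b\gamma\sum_{i\in I}c_iq(i)-b\Delta\sqrt n\ge\frac\gamma8\sum_{i\in I}\varphi(w(i))-b\Delta\sqrt n .
\]
With \eqref{eq:two}, this gives $\sum_{i\in I}\varphi(w(i))\le32\Vf(\dd)/\gamma$.

Negating the losses shows that $\A$ and $\one-\A$ have the same full-information value. The same argument for $\one-\A$, $\one-a^0$ and $\one-w$ therefore gives $\sum_{i\notin I}\varphi(1-w(i))\le32\Vf(\dd)/\gamma$. Since $\psi(x)=\min\{\varphi(x),\varphi(1-x)\}$, we conclude that $\Lambda\le64\Vf(\dd)/\gamma$.

\emph{Step 3: the bandit term.} Now there is no delay. Let $w$ attain $\Gamma_I=\max_{v\in\W}\sum_{i\in I}f(v(i))$, and again set $q=(w+a^0)/2$. Let $\kappa=\gamma/4$. For each $i\in I$ with $w(i)>0$, independently draw $\sigma_i\sim\mathrm{Bernoulli}(q(i))$ and put
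\[
\epsilon_i=\kappa\min\{1,(Tw(i))^{-1/2}\},\qquad\text{so that}\qquad T\epsilon_iq(i)=\tfrac\kappa2f(w(i)).
\]
Given $\sigma$, the $\ell_t(i)$ are independent signs with mean $-\epsilon_i\sigma_i$. The other coordinates again have zero loss and are omitted. By \eqref{eq:bal}, the best action has expected total loss at most $-\gamma\kappa\Gamma_I/2$.

Fix a learner. Let $N_i=\sum_ta_t(i)$ and $v=\E[N]/T\in\W$. Since $q(i)\le1/2$, we have $\E[N_i\mid\sigma_i=0]\le2Tv(i)$. Compare the joint laws of the interaction and $(\sigma_j)_{j\ne i}$ under $\sigma_i=0$ and under $\sigma_i=1$. By the chain rule, their relative entropy is
\[
-\tfrac12\ln(1-\epsilon_i^2)\,\E[N_i\mid\sigma_i=0]\le2\epsilon_i^2Tv(i).
\]
Pinsker's inequality gives $\E[N_i\mid\sigma_i=1]\le2Tv(i)+T\epsilon_i\sqrt{Tv(i)}$. So the negative of the learner's expected total loss is
\begin{align*}
\sum_{i\in I}\epsilon_iq(i)\E[N_i\mid\sigma_i=1]
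&\le\kappa\sum_{i\in I}f(w(i))v(i)+\frac{\kappa^2}2\sum_{i\in I}\min\{Tw(i),1\}\sqrt{Tv(i)}\\
&\le\kappa\Delta\sqrt T+\kappa^2\Gamma_I .
\end{align*}
For the first sum we used $f\le\sqrt T$ and \eqref{eq:ref}. In the second sum, each term is at most $f(v(i))$ if $Tv(i)\ge1$, and at most $f(w(i))$ otherwise.

It follows that $V(\zero)\ge\gamma^2\Gamma_I/16-\Delta\sqrt T/4$, and \eqref{eq:two} gives $\Gamma_I\le28V(\zero)/\gamma^2$. Finally, \eqref{eq:ref} implies $\Gamma\le\Gamma_I+\Delta\sqrt T\le31V(\zero)/\gamma^2$.
\end{proof}

\section{Doubling and Skipping with Delayed Feedback}\label{app:doubling}

We combine doubling on the number of missing observations \citep{bistritz19} with skipping \citep{thune19,zs20}. For $j=0,1,\dots$ let
\[
\rho_j=2^j(g+h),\qquad T_j=4^j,\qquad D_j=\rho_j^2/h^2,\qquad\theta_j=\lceil\Delta\rho_j/h^2\rceil .
\]
Epoch $j$ runs a fresh copy of Algorithm~\ref{alg} with input $(T_j,D_j)$ and ignores feedback from earlier epochs. If the feedback of a round $t$ of the epoch has not arrived by the end of round $t+\theta_j$, and the epoch is still running, then $t$ is \emph{skipped}. The copy then processes it as though $\ell_t=\zero$, and the true feedback is discarded.

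At the start of each round, the learner adds to a counter the number of earlier rounds of the epoch that are still unprocessed. If this would make the counter exceed $D_j$, or the length of the epoch exceed $T_j$, the round instead becomes the first of epoch $j+1$, with counter zero.

\begin{proof}[Proof of Theorem~\ref{th:skip}]
The epochs and the skipped rounds depend only on the delays, so they are deterministic. In epoch $j$ the copy faces an oblivious game with delays $\min\{d_t,\theta_j\}$ and zero loss in the skipped rounds. This game has at most $T_j$ rounds and total delay at most $D_j$. By Theorem~\ref{th:main}, the regret in it is at most
\[
28g\sqrt{T_j}+121h\sqrt{T_j+D_j}\le(28+121\sqrt2)\rho_j\le200\rho_j .
\]
Each skipped round adds $\theta_j$ to the counter, so at most $D_j/\theta_j\le\rho_j/\Delta$ rounds are skipped. Restoring the true loss of such a round increases the regret by at most $\Delta$. The true regret in epoch $j$ is thus at most $201\rho_j$.

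Fix $Z\subseteq[T]$, and let $Y=T+\sum_{t\notin Z}d_t$ and $P=g\sqrt T+\Delta|Z|+h\sqrt Y$. Suppose that epoch $j+1$ starts by round $T$. One possibility is $T_j<T$, and then $\rho_j\le(g+h)\sqrt T\le P$. The other is
\[
\frac{\rho_j^2}{h^2}=D_j<\sum_{t=1}^T\min\{d_t,\theta_j\}\le Y+\frac{\Delta|Z|\rho_j}{h^2},
\]
and solving this quadratic inequality gives $\rho_j\le h\sqrt Y+\Delta|Z|\le P$. Since also $\rho_0\le P$, the last epoch has $\rho_j\le2P$. The $\rho_j$ of all epochs sum to at most $4P$, so $\Reg_T\le804P$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\paragraph{Matroids are balanced.}
Let $F$ be a monotone submodular set function with $F(\emptyset)=0$. Let $Y$ be a random set, and let $Y'$ include each element independently with the same probability as $Y$ does. Then $\E F(Y')\ge(1-1/e)\E F(Y)$ \citep{ccpv07,adsy12}. Apply this to the rank function of the matroid weighted by $c$, with $Y$ a random action of mean $q$. This gives \eqref{eq:bal} with $\gamma=1-1/e$ for bases and for independent sets. The complements of the bases are the bases of the dual matroid. The complements of the independent sets include $\one$, so they satisfy \eqref{eq:bal} with $\gamma=1$.

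\paragraph{Matchings and rankings are balanced.}
Keep each edge $i$ with $\sigma_i=1$ independently with probability $1/4$, and then delete every kept edge that touches another kept edge. The result is a matching. The $q$-mass at each vertex is at most $1$, so edge $i$ survives with probability at least $\frac{q(i)}4(1-\frac24)=q(i)/8$. This proves \eqref{eq:bal} for matchings, whose complements include $\one$.

A ranking assigns distinct items, out of $n\ge2$, to $k\le n$ positions. Every matching of positions to items extends to a ranking, so the same argument applies. A uniformly random ranking avoids each coordinate with probability $1-1/n\ge1/2$, so the complements satisfy \eqref{eq:bal} with $\gamma=1/2$.

\paragraph{The lower bound in terms of $\Gamma$ needs a hypothesis.}
Let the coordinates be the edges of the complete graph on $N\ge4$ vertices, let $\A$ consist of its $N$ stars, and let $T=N$. The point $w=(2/N)\one$ shows that $\Gamma=\Omega(N^2)$.

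Without delay, consider the following learner. With probability $\epsilon=(\ln N/T)^{1/3}$ it plays a uniformly random star $j$. It then estimates the loss of each star $k\ne j$ by $N\ell_t(\{j,k\})/\epsilon$, and that of $j$ by zero. Otherwise it samples from exponential weights with rate $\eta=\epsilon^2/N$, and all estimates are zero. The estimates are unbiased, are at most $1/\eta$ in absolute value, and have second moment at most $N^2/\epsilon$. The standard second-order bound for exponential weights gives
\[
V(\zero)\le2\epsilon NT+\frac{\ln N}{\eta}+\frac{\eta TN^2}{\epsilon}=4N^{5/3}(\ln N)^{1/3},
\]
which is polynomially smaller than $\Gamma$.

\end{document}
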